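# The Minimax Price of Learning the Prior in Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent solves $m$ Gaussian bandit tasks, each with $K$ arms and $n$ rounds, whose mean rewards are drawn from an unknown prior. We ask how much more regret it incurs than the Bayes-optimal policy for that prior. Suppose that the arms are independent and that their priors are otherwise arbitrary distributions on $[0,1]$. We prove that the minimax excess regret is $\min\{n,\sqrt{Kn}\}\cdot\min\{m,\sqrt{Km}\}$, up to logarithmic factors, for all $K$, $m$, and $n$. This is $K\sqrt{mn}$ when $m,n\ge K$. No parametric form, smoothness, or meta-prior is assumed. Independence cannot be dropped: with correlated arms, the $\sqrt{mn}$ rate fails already for $K=2$, and the excess regret can stay linear in $m$ for $2^K$ tasks.

## 1 Introduction

Consider an agent that faces a sequence of bandit tasks drawn from a common prior. If it knew the prior, it could run the Bayes-optimal policy in every task. Without this knowledge, it must learn the prior from noisy rewards of the arms that it chooses to pull. The difference in regret between these two agents is the price of learning the prior.

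Basu et al. [1] argue that this price is about $\sqrt{mn}$. Their evidence is an upper bound for adaptive Thompson sampling, which they compare with an upper bound for Thompson sampling with a known prior. Such a comparison does not bound the difference of the actual regrets. It also contains a forced-exploration term that is linear in $m$, and it requires a Gaussian prior with known covariance. They leave unknown covariances and non-Gaussian priors open. Other works bound the actual difference [2, 3, 4], but for Gaussian priors and against a specified algorithm, which may itself lose to the Bayes-optimal policy in every task.

We determine the price against the Bayes-optimal policy for arbitrary independent priors. Let
$$\Phi=\min\{n,\sqrt{Kn}\}\cdot\min\{m,\sqrt{Km}\},$$
the product of the minimax rates of an $n$-round and an $m$-round bandit. There are three results. First, an algorithm that we call AdaPlan has excess regret $\tilde O(\Phi)$ for every product prior (Theorem 7). Second, every algorithm has excess regret $\Omega(\Phi)$, even if each arm's prior has at most two atoms (Theorem 8). So nonparametric priors cost only logarithmic factors more than two-point priors. Third, correlated priors are strictly harder (Proposition 9).

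The upper bound has two obstacles. The total reward of a task can have variance of order $n^2$, while we can afford only $Kn$. In addition, a nonparametric prior has about $\sqrt n$ resolvable parameters per arm, while we can pay for only $\tilde O(1)$. We handle the first by running the learned and optimal policies on the same rewards and analyzing their difference. For the second, we show that the fine structure of the prior near a point matters only when the two best arms nearly tie there. Under independence, such ties are frequent at only a few places.

The results are statistical. AdaPlan plans exactly and is not computationally efficient, and we have not optimized the logarithmic factors.

## 2 Setting

There are $K\ge2$ arms. In each of $m$ tasks, a fresh mean vector $\theta\in[0,1]^K$ is drawn from an unknown prior $P$. In round $t\le n$ of the task, the agent pulls arm $A_t$ and observes a reward from $\mathcal N(\theta_{A_t},\sigma^2)$. It knows $K$, $m$, $n$, and $\sigma\in(0,1]$. Except in Proposition 9, $P=P_1\otimes\dots\otimes P_K$.

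The regret in a task is $\sum_t(\max_i\theta_i-\theta_{A_t})$. Let $R(m,n;P)$ be the expected total over all tasks. Let $R_*(n;P)$ be the smallest expected regret of any policy in one task. The *excess regret* is
$$R(m,n;P)-mR_*(n;P).$$

In each task, every arm has a *tape* of $n$ rewards, whose $k$-th entry is revealed by the $k$-th pull. Under a product prior, the arms remain independent given any adaptively read prefixes of the tapes, and the posterior of an arm depends only on its own prefix. The *predictive law* of an arm is the conditional law of its next entry. We write $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$.

The letters $c,C$ denote positive absolute constants that may change between lines. Let $N=Kmn$ and $L=\lceil C_0\sigma^{-2}\log N\rceil$, where the large absolute constant $C_0$ is fixed last. A quantity is *negligible* if it is at most $(NL)^Ce^{-cL}$.

## 3 Algorithm

AdaPlan begins a task with successive elimination and continues while this is cheap on average. Then it plans under an estimated prior with an exploration bonus. The lemmas of this section are proved in Appendix A.

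### 3.1 Windows and Elimination

Let $\Delta_\ell=2^{-\ell}$, $t_0=0$, and $t_\ell=L4^\ell$ for $\ell\ge1$. We use only *levels* $\ell$ with $t_\ell\le n$, and there are at most $L$ of them. A *window* of level $\ell$ is a closed subinterval of $[0,1]$ with length $\Delta_\ell$ and endpoints in $(\Delta_\ell/2)\mathbb Z$. It contains three windows of the next level.

Put $w_{i,0}=[0,1]$. Let $w_{i,\ell}$ be the level-$\ell$ window inside $w_{i,\ell-1}$ whose center is nearest to the average of the first $t_\ell$ entries of tape $i$. A pull of arm $i$ that follows $k\in[t_\ell,t_{\ell+1})$ earlier pulls of that arm has *level* $\ell$ and *window* $w_{i,\ell}$.

Let $\tilde\theta_i$ be the projection of $\theta_i$ onto the last window of tape $i$, so that $\tilde\theta_i\in w_{i,\ell}$ always holds. If each of the above averages is within $\Delta_\ell/4$ of $\theta_i$, then $\tilde\theta_i=\theta_i$. Thus $\tilde\theta\ne\theta$ has negligible probability. Throughout the upper bound, we measure regret by
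$$\delta(a)=\max_i\tilde\theta_i-\tilde\theta_a .$$

Let $\ell_*$ be the largest level with $Kt_{\ell_*}\le n$, and put
$$\Delta_*=\Delta_{\ell_*},\qquad \rho=n\Delta_*\le\min\{n,2\sqrt{LKn}\}.$$
For $j\le\ell_*$, let $v_j$ be the rightmost of the windows $w_{i,j}$. The first arm with this window is the *leader*. The *survivors* are $S_j=\{i:w_{i,j}\cap v_j\neq\emptyset\}$, and their windows lie in $\bar v_j=[\min v_j-\Delta_j,\max v_j]$. The window of any other arm is at least $\Delta_j/2$ to the left of $v_j$. Since each arm's windows are nested, $v_j$, $\bar v_j$, and $S_j$ all decrease with $j$.

*Stage* $j<\ell_*$ of the elimination pulls each arm of $S_j$ until it has $t_{j+1}$ pulls. This determines $v_{j+1}$ and $S_{j+1}$. Stage $\ell_*$ pulls the leader until the task ends.

### 3.2 Locating the Ties

Assume that $m>K$, and let $\varepsilon=\sqrt{K/m}$ and $m_0=\lceil1/\varepsilon\rceil$. Let $\hat\nu$ be the empirical distribution of the center of $v_{\ell_*}$ over the first $m_0$ tasks. In a later task, define
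$$d_j=\hat\nu(\bar v_j)\frac{\Delta_*}{\Delta_j},\qquad \kappa_j=\frac{\mathbb 1\{|S_j|\ge2\}}{\hat\nu(\bar v_j)+\varepsilon},\qquad \kappa=\sum_{j\le\ell_*}\kappa_j .$$
So $\kappa$ counts near ties, and weights them more where the best arm is rarely found. For a window $v$, let $5v$ be the concentric interval that is five times longer. For a window $w$, define
$$\beta(w)=\max\Big\{\hat\nu(5v)\frac{\Delta_*}{|v|}:\ v\supseteq w\text{ is a window},\ |v|\ge\Delta_*\Big\},\qquad \gamma(w)=\frac{n|w|\beta(w)}{\varepsilon}.$$

**Lemma 1.**

(a) The regret of stage $j$ is at most $8\rho(\Delta_*/\Delta_j)\mathbb 1\{|S_j|\ge2\}\le8\rho(d_j+\varepsilon)\kappa_j$.

(b) We have $d_{j+1}\le2d_j$. If a window $w$ of level at least $j$ meets $\bar v_j$, then $\beta(w)\ge d_j$.

(c) $\sum_w\gamma(w)\le CL^2\rho/\varepsilon$.

(d) $\mathbb E\kappa\le CL^2$.

### 3.3 Estimation and Planning

Let $\zeta=N^{-3}$. A prior for one arm is *regular* if it is supported on $\{0,\zeta,2\zeta,\dots,1\}$ and each of these points has a mass that is a positive multiple of $\zeta^2$. There are finitely many such priors. Any prior, after rounding to the grid, is within total variation $2\zeta$ of a regular one. Making every $P_i$ regular therefore changes the law of all tapes by at most $Km(2\zeta+\sqrt n\zeta/\sigma)$ in total variation, and changes any excess regret by at most $CL$. For the upper bound, we assume from now on that every $P_i$ is regular.

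Consider a pull whose window $w$ has center $c_w$, made after $k$ pulls of the same arm with total reward $Z$. Its *coordinates* are $y=(k|w|^2,(Z-kc_w)|w|)$. Cut $[0,4L]\times[-4L,4L]$ into $32L^4$ squares of side $1/L$. A *cell* is a triple of an arm, a window, and a square.

The *score* of a prior in a cell is the sum of the log predictive densities that it assigns to the rewards observed in that cell in earlier tasks. Let $\mathcal C_i$ contain the regular priors whose score is within $L^5$ of the best regular score in every cell of arm $i$. Let $\mathcal C=\prod_i\mathcal C_i$. The *uncertainty* $u$ of a pull of arm $i$ is the largest $h^2$ between the predictive laws of two members of $\mathcal C_i$.

**Lemma 2.** Except with negligible probability, the following hold. In every task, $P\in\mathcal C$. For every arm $i$ and window $w$, the uncertainties of all pulls of $i$ with window $w$, over all tasks, sum to at most $CL^{12}$.

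The *bonus* of a pull is $L^7\gamma(w)u$. For the pulls made after planning starts, define
$$\mathrm{Reg}=\sum_t\delta(A_t),\qquad \mathrm{Bon}=\sum_\ell\min\{32n\Delta_\ell,\ \text{total bonus of the pulls of level }\ell\}.$$

**Algorithm (AdaPlan).** If $m\le K$, run all stages in every task. Otherwise, do so in the first $m_0$ tasks and compute $\hat\nu$. In each later task:

1. Run stages $j=0,1,\dots$ as long as $d_j<\varepsilon$. If some $j_0\le\ell_*$ has $d_{j_0}\ge\varepsilon$, stop before that stage and proceed to step 2.
2. Choose $Q\in\mathcal C$ that minimizes $\kappa_Q=\mathbb E_Q[\kappa\mid\text{history}]$. If $\mathcal C$ is empty, act arbitrarily.
3. In the remaining $r$ rounds, follow a deterministic policy $\pi$ on the arms $S_{j_0}$ that minimizes $\mathbb E_Q[\mathrm{Reg}-\mathrm{Bon}\mid\text{history}]$.

Step 2 selects the plausible prior with the fewest ties. It ensures that $\kappa_Q\le\kappa_P$ whenever $P\in\mathcal C$.

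## 4 Regret Bounds

### 4.1 Generic Variance Bound

Fix the history at the start of planning, and fix $Q$. We study the value functions of $Q$ when the data need not come from $Q$.

A *run* has at most $2n$ steps. Each step adaptively selects an arm of $S_{j_0}$ and records the next entry of its tape. The first $r$ steps are the actions, and later steps only add information. Given the past, which may include side information, the entry at step $t$ has an arbitrary law $P_t$. Let $Q_t$ be its predictive law under $Q$, and let $h_t=h(P_t,Q_t)$. Levels $\ell(t)$, windows, and the weights $\gamma_t=\gamma(w)$ are computed from the recorded entries.

An *objective* $G$ is a bounded function of the $r$ actions and of the tapes and $\tilde\theta_i$ of the arms in $S_{j_0}$. Its *value* $U^G_t$ is the $Q$-expectation of $G$ given the record after step $t$, when any remaining actions are chosen to minimize it. By Bellman's equation,
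$$a_t^G=Q_tU^G_t-U^G_{t-1}\ge0,$$
with equality for optimal actions and for $t>r$. Here $Q_t$ also denotes integration over the new entry.

Call $G$ *tame* if for each $\ell$ there is an objective $G_\ell$, depending only on the actions and the first $t_\ell$ entries of each tape, with
$$0\le G-G_\ell\le b_\ell:=66n\Delta_\ell .$$
Both $\mathrm{Reg}$ and $\mathrm{Reg}-\mathrm{Bon}$ are tame, because $\tilde\theta_i\in w_{i,\ell}$ and the bonuses are capped. By independence of the arms, $U^{G_\ell}_t$ does not depend on the entry recorded at a step of level at least $\ell$. So at a step of level $\ell$, the oscillation of $U^G_t$ as a function of the entry is at most $b_\ell$.

For a process $Z$, let $e_t(Z)=|(P_t-Q_t)Z_t|$ and $V_t(Z)=\mathrm{Var}_{P_t}(Z_t)$. Define
$$\mathcal E(Z)=\mathbb E\sum_te_t(Z),\quad \mathcal V_\ell(Z)=\mathbb E\sum_{\ell(t)=\ell}V_t(Z),\quad \mathcal A(G)=\mathbb E\sum_ta^G_t,\quad \mathcal H=\mathbb E\sum_tb_{\ell(t)}h_t^2 .$$

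The next lemma bounds the variance at a level by a first moment times the range at that level.

**Lemma 3.** Let $G\le G'$ be tame, $F=U^{G'}-U^G$, and $M=F_0+\mathcal A(G')+L\mathcal H$. In any run,
$$\mathcal A(G)\le CM,\qquad \mathcal V_\ell(F)\le C\min\{b_\ell,\sup(G'-G)\}\,M\quad\text{for all }\ell .$$

*Proof.* We use two elementary inequalities. Write $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$, center $Z_t$ at $P_tZ_t$, and apply Cauchy–Schwarz. For any $\lambda>0$ that is at least the oscillation of $Z_t$, this gives
$$e_t(Z)\le V_t(Z)/\lambda+2\lambda h_t^2. \tag{1}$$
Next let $Z\in[0,b]$ and $\psi(z)=2bz-z^2$. Then $P_t\psi(Z_t)=\psi(P_tZ_t)-V_t(Z)$, and $\psi$ is nonnegative, increasing, and $2b$-Lipschitz on $[0,b]$. Telescoping from a stopping time $\tau$ gives
$$\mathbb E\sum_{t>\tau}V_t(Z)\le2b\,\mathbb E\Big[Z_\tau\mathbb 1\{\tau<\infty\}+\sum_{t>\tau}(P_tZ_t-Z_{t-1})_+\Big]. \tag{2}$$

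Let $\bar M=F_0+\mathcal A(G')+\mathcal E(F)$. We have $F\ge0$ and $P_tF_t-F_{t-1}\le a^{G'}_t-a^G_t+e_t(F)$. Hence $\mathcal A(G)\le\bar M$, and (2) gives $\mathcal V_\ell(F)\le2\sup(G'-G)\bar M$.

Fix $\ell$, and let $\tau$ be the first $t\ge0$ with $F_t>b_\ell$. By optional stopping, $b_\ell\,\mathbb P(\tau<\infty)\le\bar M$.

Consider a step $t\le\tau$ of level $\ell$. The oscillation of $F_t$ is at most $2b_\ell$. If $a^{G'}_t>b_\ell$, then $V_t(F)\le b_\ell a_t^{G'}$. Otherwise, $F_t\le4b_\ell$ for every entry, so $V_t(F)=V_t(F\wedge4b_\ell)$. By Jensen's inequality, the drift of $F\wedge 4b_\ell$ is always at most $a^{G'}_t+e_t(F)$. So by (2), these steps contribute at most $9b_\ell\bar M$ to $\mathcal V_\ell(F)$.

For the steps after $\tau$, let
$$x_j=b_j^{-1}\,\mathbb E\sum_{t>\tau,\ \ell(t)=j}V_t(U^G),\qquad j\ge\ell .$$
The process $Y=U^G-U^{G_j}$ lies in $[0,b_j]$, and its drift is at most $a^G_t+e_t(Y)$. At steps of level at least $j$, it has the same $e_t$ and $V_t$ as $U^G$. Apply (1) with $\lambda=4b_j$ at levels up to $j$, and with $\lambda=8Lb_k$ at each level $k>j$. Then (2) shows that $X=\mathbb E\sum_{t>\tau}V_t(Y)$ satisfies
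$$X\le2b_j\Big(2\bar M+\frac X{4b_j}+\frac1{8L}\sum_{k>j}x_k+16L\mathcal H\Big).$$
Thus $x_j\le X/b_j\le8\bar M+64L\mathcal H+\frac12\max_{k\ge\ell}x_k$, which gives $x_\ell\le C(\bar M+L\mathcal H)$. The same argument applies to $G'$. Since $V_t(F)\le2V_t(U^G)+2V_t(U^{G'})$, we obtain
$$\mathcal V_\ell(F)\le C'b_\ell(\bar M+L\mathcal H)$$
for an absolute constant $C'\ge1$.

Finally, (1) with $\lambda=2C'Lb_{\ell(t)}$ gives $\mathcal E(F)\le\frac12(\bar M+L\mathcal H)+4C'L\mathcal H$. Therefore $\bar M\le CM$, and all claims follow. ∎

### 4.2 Arbitrary Independent Priors

The three lemmas below are proved in Appendix B. The first says that, under a product prior, an eliminated arm can be simulated instead of pulled.

**Lemma 4.** Fix any product prior, and condition on the history at the start of any stage $j_0$. Let $R_j$ be the smallest conditional expected regret in the rounds that remain at the start of stage $j$, using the arms $S_j$. Let $\iota\in[j_0,\ell_*]$ be a stopping time of the elimination. Put $\hat\delta(a)=\delta(a)$ for $a\in S_\iota$, and $\hat\delta(a)=\delta(\text{leader at stage }\iota)$ otherwise. Then any policy started at stage $j_0$ on the same tapes satisfies
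$$\mathbb ER_\iota\le\mathbb E\sum_t\hat\delta(A_t),\qquad R_{j_0}\le\mathbb E[\text{regret of stages }j_0,\dots,\iota-1]+\mathbb E\sum_t\hat\delta(A_t).$$

Lemma 4 shows that ignoring regions with rare ties barely changes the optimal regret. Lemma 3 turns this into a bound on the variance caused by pulls in those regions. Together they control the error of planning under $Q$.

**Lemma 5.** Let $G=\mathrm{Reg}-\mathrm{Bon}$ and $\mathcal W=\mathbb E\sum_t\gamma_th_t^2$. In any run,
$$\mathcal E(U^G)\le\tfrac14\big(\rho\varepsilon\kappa_Q+\mathbb E\,\mathrm{Bon}+\mathcal A(G)\big)+7L^5\mathcal W .$$

We apply this bound along the learned policy and along the optimal policy.

**Lemma 6.** Suppose that $P\in\mathcal C$, and take expectations under $P$ given the history at the start of planning. Let $B$ be the total uncapped bonus of $\pi$, and let $\mathrm{gap}=\mathbb E\,\mathrm{Reg}(\pi)-R_{j_0}$. Up to a term with negligible mean,
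$$\mathrm{gap}\le C(\mathbb EB+\rho\varepsilon\kappa_P).$$

**Theorem 7 (Upper bound).** For every product prior $P$ on $[0,1]^K$, AdaPlan satisfies
$$R(m,n;P)\le mR_*(n;P)+CL^{22}\,\Phi .$$

*Proof.* By Lemma 1(a), running all stages costs at most $16\rho$ per task. This settles $m\le K$, and bounds the cost of the first $m_0$ tasks otherwise.

In a later task, the executed stages have $d_j<\varepsilon$, so they cost at most $16\rho\varepsilon\kappa$. Apply Lemma 4 from stage $0$ to the Bayes-optimal policy. Take $\iota$ to be the stage at which planning starts, or $\ell_*$ if it never does. Since $\hat\delta\le\delta$, we get $\mathbb ER_\iota\le R_*(n;P)$ up to a negligible term.

Now sum Lemma 6 over the tasks. Lemma 1(d) bounds $\mathbb E\kappa$. Lemmas 2 and 1(c) bound the sum of all bonuses by $CL^{19}K\sum_w\gamma(w)\le CL^{21}K\rho/\varepsilon$. The excess regret is therefore at most
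$$\underbrace{16\rho m_0}_{\text{locating ties}}+\underbrace{CL^2m\rho\varepsilon}_{\text{ties}}+\underbrace{CL^{21}K\rho/\varepsilon}_{\text{learning the prior}}+CL\le CL^{21}\rho\sqrt{Km}.$$
The claim follows from $\rho\le2\sqrt L\min\{n,\sqrt{Kn}\}$. ∎

The coefficient of $mR_*(n;P)$ is one. So the bound also holds relative to any other algorithm that knows $P$, including Thompson sampling. Since it is uniform in $P$, it holds under every meta-prior over product priors.

The theorem also covers independent Gaussian priors with unknown but bounded means and variances, under unit noise. Truncate them at $\pm C\sqrt{\log N}$ and rescale, which changes $\sigma$ by a logarithmic factor.

### 4.3 Lower Bounds

Let $\sigma=1$. Both results are proved in Appendix C.

**Theorem 8 (Lower bound).** For all $K\ge2$, $m$, and $n$, every algorithm has excess regret at least $c\Phi$ for some product prior with at most two atoms per arm.

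Point-mass priors give only $\sqrt{Kmn}$. The additional factor comes from arms that are rarely good, for which the agent must learn whether trying them is worthwhile.

**Proposition 9 (Correlated arms).** Over all priors on $[0,1]^K$, the worst-case excess regret of every algorithm is at least

(a) $c\min\{m\sqrt n,\ \sqrt m\,n^{3/4}\}$ if $K=2$;

(b) $cm\sqrt n$ if $m\le2^K$ and $n\ge CK^2\log^2K$.

## 5 Related Work

The closest works learn Gaussian priors. Kveton et al. [2] pay $\tilde O(K\sqrt m\,n^2)$ relative to Thompson sampling with the true prior. Basu et al. [1] give the comparison of upper bounds discussed in Section 1. Building on Bastani et al. [3], Peleg et al. [4] obtain a $\sqrt{mn}$ rate, with polynomial dimension factors, for an unknown mean and a well-conditioned unknown covariance. Their benchmark is forced to explore at the start of every task. References [1, 3, 4] cover linear models, which we do not. In multi-armed bandits with independent arms, Theorems 7 and 8 remove the parametric assumption, use the strongest benchmark, and identify the dependence on all three parameters.

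Simchowitz et al. [5] bound the sensitivity of Thompson sampling by $O(n^2)$ times the total variation error in the prior. An arbitrary prior cannot be estimated in that distance. Kwon et al. [6] compete with the optimal policy for correlated priors with $M$ atoms, using a number of tasks that is exponential in $\min\{M,n\}$. Gast et al. [7] learn discounted Markovian bandits, with regret that grows with the number of states per arm. That number is infinite here. In semi-bandit stochastic optimization [8, 9, 10], the agent also learns independent distributions, but a probe reveals its variable exactly.

Several of our tools are borrowed. Bonuses proportional to squared uncertainty, which give only approximate optimism, appear in Lee and Oh [11]. Summing conditional variances of value functions follows Azar et al. [12]. Narang et al. [13] show the benefit of estimating differences between policies. We also use successive elimination [14], likelihood confidence sets [15], polynomial approximation of Gaussian mixtures [16], and the elliptical potential argument [17]. The weight $\beta$ is a Hardy–Littlewood maximal function, and step 1 of AdaPlan is a Calderón–Zygmund stopping rule.

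## 6 Conclusions

With independent arms, the minimax price of not knowing the prior is $\tilde\Theta(K\sqrt{mn})$ for $m,n\ge K$. Thus about $K/\alpha^2$ tasks are necessary and sufficient to bring the average regret within $\alpha\sqrt{Kn}$ of the Bayes optimum, whatever the shape of the prior. We leave open a computationally efficient algorithm with this guarantee, other reward distributions, and the exact rates for correlated priors and linear bandits.

## A Algorithm Details

### A.1 Proof of Lemma 1

(a) Each survivor has $\delta\le2\Delta_j$, and a sole survivor has $\delta=0$. Stage $j<\ell_*$ has at most $Kt_{j+1}\le4n\Delta_*^2/\Delta_j^2$ pulls, and stage $\ell_*$ has at most $n$. The second inequality follows from $\Delta_*\le\Delta_j$.

(b) The first claim follows from $\bar v_{j+1}\subseteq\bar v_j$. For the second, take a level-$j$ window $v\supseteq w$. It meets $\bar v_j$, so $5v\supseteq\bar v_j$.

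(c) Bound the maximum in $\beta(w)$ by a sum over $v$. The windows inside $v$ have total length at most $2L|v|$, and each point lies in at most $11L$ of the intervals $5v$. Hence $\sum_w|w|\beta(w)\le22L^2\Delta_*$.

(d) Let $\xi_i$ be the center of $w_{i,\ell_*}$. These variables are independent. Let $\nu$ and $F$ be the law and distribution function of $\xi=\max_i\xi_i$. Fix a level-$j$ window $v$, and let $\bar v=[\min v-\Delta_j,\max v]$.

If $v_j=v$ and $|S_j|\ge2$, then all $\xi_i$ are at most $\max v$, and at least two lie in $\bar v$. Given the former event, the $\xi_i$ are still independent. For independent events, the probability that at least two occur is at most the square of the probability that at least one occurs, as conditioning on the first that occurs shows. Hence
$$\mathbb P(v_j=v,\ |S_j|\ge2)\le\nu(\bar v)^2/F(\max v).$$

The count $m_0\hat\nu(\bar v)$ is binomial with success probability $\nu(\bar v)$ and is independent of the current task. Since $m_0\varepsilon\ge1$ and $\mathbb E[1/(1+\mathrm{Bin}(m_0,p))]\le1/(m_0p)$, we have
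$$\mathbb E[1/(\hat\nu(\bar v)+\varepsilon)]\le\min\{1/\nu(\bar v),1/\varepsilon\}.$$
Each point lies in at most five of the intervals $\bar v$, and $\nu(\bar v)\le F(\max v)$. Therefore
$$\mathbb E\kappa_j\le\sum_v\nu(\bar v)\min\Big\{\frac1{F(\max v)},\frac1\varepsilon\Big\}\le5\,\mathbb E\min\Big\{\frac1{F(\xi)},\frac1\varepsilon\Big\}\le5\log\frac e\varepsilon,$$
where the last step uses $\mathbb P(F(\xi)\le x)\le x$. Sum over $j$. ∎

### A.2 Proof of Lemma 2

**Posterior concentration.** After any $k\ge1$ rewards, let $\hat\theta$ be the grid point nearest to their average. The likelihood ratio of a grid point at distance $d$ from $\hat\theta$, relative to $\hat\theta$, is at most $e^{-kd(d-\zeta)/2}$. So for every regular prior and all data,
$$Q\big(|\theta-\hat\theta|>\sqrt{L/k}\ \big|\ \text{data}\big)\le\zeta^{-2}e^{-L/4}\le e^{-L/5},\qquad \mathrm{Var}_Q(\theta\mid\text{data})\le2L/k. \tag{3}$$

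Let $x_0=\sigma^2L/100$. Except with negligible probability, all rewards lie in $[-x_0,x_0]$ and all pulls lie in cells. Indeed, by Gaussian tail bounds, we may assume $|Z-k\theta_i|\le2L$ at level zero. At higher levels, we may assume $\theta_i\in w$ and $|Z/k-\theta_i|\le|w|/2$.

Fix a cell, and write $z=(\theta-c_w)/|w|$. At coordinates $y$, the likelihood is proportional to $\exp((y_2z-y_1z^2/2)/\sigma^2)$. By (3), the posterior at any pull in the cell puts mass at most $e^{-L/5}$ on $|z|>6$.

Let $q_y$ be the predictive density, and let $\bar q_y$ be its version conditioned on $|z|\le6$. Their Hellinger distance is negligible. So is the difference of their logarithms on $[-x_0,x_0]$, where any two reward densities have ratio at most $e^{L/50}$. Let $\bar Q$ be the conditioned posterior at a corner $y^0$ of the square, and let $\varphi$ be the $\mathcal N(0,\sigma^2)$ density. Then
$$\bar q_y(x)=\frac{\int\varphi(x-\theta)e^{\lambda_y(\theta)}d\bar Q}{\int e^{\lambda_y(\theta)}d\bar Q}, \tag{4}$$
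where $\lambda_y$ is affine in $y$ and $|\lambda_y|\le24$ on the square. Define $p_y$, $\bar p_y$, and $\bar P$ in the same way for the true prior.

**The confidence set.** Divide (4) by $\varphi(x)$. For $|x|\le x_0$, both integrands are then exponentials of affine functions of $(x,y)$ that are bounded by $L$ in absolute value. By Taylor's theorem, both integrals are within $e^{-3L}$ of polynomials of degree $CL$ in three variables. They also lie in $[e^{-L},e^L]$. A volume argument in dimension $CL^3$ gives a net of $e^{CL^4}$ regular priors that approximates every $\log q_y(x)$, for $|x|\le x_0$, with negligible error. The error in Hellinger distance is then negligible too.

For a member of the net, the product of $\sqrt{q_y(x)/p_y(x)}\,e^{h^2(p_y,q_y)/2}$ over the pulls in the cell is a supermartingale. Apply Ville's inequality and a union bound. Except with negligible probability, for all cells, times, and regular priors,
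$$\sum h^2(p_y,q_y)\le\sum\log\frac{p_y(x)}{q_y(x)}+CL^4 .$$
Thus $P\in\mathcal C$. Moreover, each member of $\mathcal C_i$ has $\sum h^2(p_y,q_y)\le2L^5$ over the pulls of earlier tasks in the cell.

**Summing uncertainties.** Define $\Psi(y)\in L^2(dx)$ by
$$\Psi(y)(x)=\frac{\iint(\varphi(x-\theta)-\varphi(x-\theta'))\,e^{\lambda_y(\theta)+\lambda_y(\theta')}\,d\bar P(\theta)\,d\bar Q(\theta')}{\sqrt{\bar p_{y^0}(x)+\bar q_{y^0}(x)}} .$$
By (4), $\|\Psi(y)\|^2$ is within constant factors of $\int(\bar p_y-\bar q_y)^2/(\bar p_y+\bar q_y)$, and hence of $h^2(\bar p_y,\bar q_y)$.

Replace the exponential by its Taylor polynomial of degree $L$. The error in norm is negligible, and the result has the form $\tilde\Psi(y)=\sum_a\phi_a(y)\psi_a$. Here $\phi(y)$ is the vector of the $(L+1)^2$ tensor Legendre polynomials that are orthonormal for the uniform distribution on the square. We have $\|\phi(y)\|^2\le(L+1)^4$ and $\sum_a\|\psi_a\|^2\le\sup_y\|\tilde\Psi(y)\|^2\le C$.

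Let $\Sigma_s=I+\sum\phi(y')\phi(y')^\top$, where the sum is over the pulls in the cell before task $s$. By Cauchy–Schwarz, for members of $\mathcal C_i$,
$$\|\tilde\Psi(y)\|^2\le\phi(y)^\top\Sigma_s^{-1}\phi(y)\Big(C+\sum\|\tilde\Psi(y')\|^2\Big)\le CL^5\,\phi(y)^\top\Sigma_s^{-1}\phi(y).$$
By the triangle inequality, $u$ obeys the same bound up to a negligible term.

Also, $u\le C|w|^2/\sigma^2$, by convexity of $h^2$ and the concentration on $|z|\le6$. A task has at most $4L/|w|^2$ pulls in the cell, so it contributes at most $CL^2$. Up to a negligible term, the total uncertainty in the cell is thus at most
$$CL^5\sum_s\min\Big\{1,\sum_{\text{task }s}\phi^\top\Sigma_s^{-1}\phi\Big\}\le CL^5\sum_s\log\frac{\det\Sigma_{s+1}}{\det\Sigma_s}\le CL^8 .$$
Each arm and window have $32L^4$ cells. ∎

## B Proofs for Section 4.2: Arbitrary Independent Priors

### B.1 Proof of Lemma 4

At the start of stage $\iota$, redraw the unread part of each eliminated arm's tape from its posterior. By independence, this preserves the joint law of all tapes and the survivors' $\tilde\theta_i$. The function $\hat\delta$ depends only on these variables.

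Now simulate the given policy from its beginning. When it asks for a survivor, pull that arm and pass it the requested entry, which has been read by then. When it asks for an eliminated arm, pull the leader and pass it the entry of the redrawn tape. Stop when the task ends. Since $\hat\delta\ge0$, the regret is at most $\sum_t\hat\delta(A_t)$. This proves the first claim. The second follows because one may run stages $j_0,\dots,\iota-1$ and then act optimally. ∎

### B.2 Proof of Lemma 5

By Lemma 1(b), every window in a run has $\varepsilon\le\beta(w)\le1$. Thus $\gamma_t\ge n\Delta_{\ell(t)}$ and $\mathcal H\le66\mathcal W$. For $\beta\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$, *layer* $(\ell,\beta)$ consists of the steps of level $\ell$ with $\beta/2<\beta(w)\le\beta$. There are at most $L^2$ layers.

Fix a layer. Let $\Lambda$ be the union of the level-$\ell$ windows with $\beta(w)\le\beta$, and let $k_0=\min\{\ell,\ell_*\}$.

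**A stopping rule.** For $k_0\le k\le\ell_*$, let $\iota_k$ be the first $j\in[j_0,k_0]$ with $d_j>\beta$. We call this an *early stop*. If there is no such $j$, let $\iota_k=k$. Lemma 1 has two consequences.

- After an early stop, $\bar v_{\iota_k}$ is disjoint from $\Lambda$.
- The stages $j_0,\dots,\iota_k-1$ have $d_j\le\beta2^{k-k_0}$, and so does stage $k$ if there is no early stop. Their bounds in Lemma 1(a) sum to at most
$$16\rho\beta2^{k-k_0}\kappa. \tag{5}$$

**Objectives that ignore $\Lambda$.** For $\alpha\in[0,\infty]$, let
$$g_\alpha(a)=\delta(a)-\Big(\big|\Lambda\cap[\tilde\theta_a,\max_i\tilde\theta_i]\big|-\alpha\Big)_+,\qquad G^\alpha=\sum_tg_\alpha(A_t),$$
and write $U^\alpha$ for the value of $G^\alpha$. The function $g_\alpha$ is nonnegative, grows with the interval $[\tilde\theta_a,\max_i\tilde\theta_i]$, and is 1-Lipschitz in each endpoint. So $G^\alpha$ is tame. It increases with $\alpha$, and $G^\infty=\mathrm{Reg}$.

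The objective $G^0$ depends on $\tilde\theta_i$ only through $|[0,\tilde\theta_i]\setminus\Lambda|$, which is known once the arm's window lies in $\Lambda$. Hence $V_t(U^0)=0$ on the layer.

We claim that for $\alpha=2\Delta_k$, and also for $\alpha=0$ with $k=\ell_*$,
$$U^\infty_0-U^\alpha_0\le16\rho\beta2^{k-k_0}\kappa_Q. \tag{6}$$
Apply Lemma 4 under $Q$, with $\iota=\iota_k$, to an optimal policy for $G^\alpha$. For $\alpha=2\Delta_k$, every survivor has $\delta=g_\alpha$. This holds after an early stop by disjointness, and otherwise because $\delta\le2\Delta_k$. Eliminated arms lie below the leader, so $\hat\delta\le g_\alpha$ for all arms, and (5) gives (6). For $\alpha=0$, the only change occurs without an early stop. Then $\hat\delta\le2\Delta_*\mathbb 1\{|S_{\ell_*}|\ge2\}$, which is covered by the term of stage $\ell_*$ in (5).

**Variance on the layer.** Write $U^\infty-U^0$ as a sum of at most $L+1$ differences along the chain
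$$\alpha=\infty,\ 2\Delta_{k_0},\ 2\Delta_{k_0+1},\ \dots,\ 2\Delta_{\ell_*},\ 0 .$$
Consider consecutive values $\alpha'>\alpha$, and let $k$ be the index of $\alpha$ in (6). Lemma 3 for the pair $G^{\alpha'}\le\mathrm{Reg}$, together with (6), bounds $\mathcal A(G^{\alpha'})$. It follows that the pair $G^\alpha\le G^{\alpha'}$ has
$$M\le C\big(\rho\beta2^{k-k_0}\kappa_Q+\mathcal A(\mathrm{Reg})+L\mathcal H\big).$$
It also has
$$\min\{b_\ell,\sup(G^{\alpha'}-G^\alpha)\}\le\min\{b_\ell,n\alpha'\}\le Cn\Delta_\ell2^{k_0-k}.$$
Apply Lemma 3 to each difference, and then Cauchy–Schwarz along the chain:
$$\mathbb E\sum_{t\in\text{layer}}V_t(U^{\mathrm{Reg}})\le CL^2n\Delta_\ell\big(\rho\beta\kappa_Q+\mathcal A(\mathrm{Reg})+L\mathcal H\big).$$

**Conclusion.** Let $F=U^{\mathrm{Reg}}-U^G$. On the layer, $\gamma_t\ge n\Delta_\ell\beta/(2\varepsilon)$. Sum the last bound over the layers, and apply Lemma 3 to $F$. This gives
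$$\mathbb E\sum_t\frac{V_t(U^{\mathrm{Reg}})+V_t(F)}{\gamma_t}\le CL^4\big(\rho\varepsilon\kappa_Q+F_0+\mathcal A(\mathrm{Reg})+L\mathcal W\big).$$
Let $E=\mathcal E(U^{\mathrm{Reg}})+\mathcal E(F)$, so that $E\ge\mathcal E(U^G)$. Since $L$ is large, (1) with $\lambda=L^5\gamma_t$ yields
$$E\le\tfrac15\big(\rho\varepsilon\kappa_Q+F_0+\mathcal A(\mathrm{Reg})\big)+5L^5\mathcal W .$$
At the end of the run, $F=\mathrm{Bon}$. Summing the drifts of $F$ therefore gives $F_0+\mathcal A(\mathrm{Reg})\le\mathbb E\,\mathrm{Bon}+\mathcal A(G)+E$. Substitute and rearrange. ∎

### B.3 Proof of Lemma 6

Let $\pi^*$ be a deterministic policy that attains $R_{j_0}$ under $P$. Run $\pi$ and $\pi^*$ on the same tapes. Let $T_i$ and $T_i^*$ be their final numbers of pulls of arm $i$, including those made before planning.

**Step 1: two runs.** Go through the pulls of $\pi^*$ in order, keeping one counter per level. A pull of an arm that is not yet *detached* adds its bonus to the counter of its level $\ell$. If the counter now exceeds $32n\Delta_\ell$, the arm is detached at this pull. Let $B^*$ be the sum of the final counters, each capped at $32n\Delta_\ell$. Let $D$ be the largest window length at a detaching pull, or $0$ if there is none. Then $32nD\le B^*$.

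Run I makes the pulls of $\pi$. It then follows $\pi^*$, taking an *extra* step whenever $\pi^*$ needs an unread entry. Run II is the same with the policies exchanged. In both runs, from the moment an arm's detaching pull is reached, its steps record fresh draws from $Q_t$ in place of the true entries. The policies always see the true entries.

A replaced step has $h_t=0$. At any other step, $P_t$ is the true predictive law, so $h_t^2\le u$. Hence both runs satisfy $L^7\mathcal W\le\mathbb E[B+B^*]$. In Run I, $\mathcal A(G)=0$ and $\mathrm{Bon}\le B$. In Run II, $\mathrm{Bon}\ge B^*$.

**Step 2: comparing estimated regrets.** Let $\hat R(\pi)$ be the $Q$-posterior mean of the regret of the actions of $\pi$, given the true entries read by either policy. Define $\hat R(\pi^*)$ likewise. The true and recorded entries of a detached arm agree before its detaching pull, so both posteriors of $\tilde\theta_i$ lie in the window of that pull. Thus the final value of $U^{\mathrm{Reg}}$ is within $2nD$ of $\hat R(\pi)$ in Run I, and within $2nD$ of $\hat R(\pi^*)$ in Run II.

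In each run, the expected final value of $U^G=U^{\mathrm{Reg}}-\mathrm{Bon}$ is within $\mathcal E(U^G)$ of $U_0^G+\mathcal A(G)$. Put $\omega=\frac14\rho\varepsilon\kappa_Q+\frac7L\mathbb E[B+B^*]+\frac1{16}\mathbb EB^*$. Lemma 5 gives
$$\mathbb E\hat R(\pi)\le U_0^G+\tfrac54\mathbb EB+\omega,\qquad \mathbb E\hat R(\pi^*)\ge U_0^G+\tfrac34\mathbb EB^*-\omega .$$
Since $\kappa_Q\le\kappa_P$ and $L$ is large,
$$\mathbb E[\hat R(\pi)-\hat R(\pi^*)]\le2\,\mathbb EB-\tfrac12\mathbb EB^*+\rho\varepsilon\kappa_P. \tag{7}$$

**Step 3: from estimated to true regret.** Let $\tilde\mu_i(k)$ and $\mu_i(k)$ be the $Q$-posterior means of $\tilde\theta_i$ and $\theta_i$ given $k$ true entries. The gap minus the left side of (7) equals
$$\mathbb E\sum_i(T_i^*-T_i)\big(\tilde\theta_i-\tilde\mu_i(\max\{T_i,T_i^*\})\big). \tag{8}$$
Let $s_i=\min\{T_i,T_i^*\}$, and let $\tau_i-s_i$ be the number of unreplaced extra steps of arm $i$. Change the $i$-th summand to $\pm(\tau_i-s_i)(\tilde\theta_i-\tilde\mu_i(\tau_i))$, with the sign of $T_i^*-T_i$. This affects only detached arms, for which $\tilde\theta_i$ and both posterior means lie in one window of length at most $D$. So the sum changes by at most $4nD\le B^*/8$.

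Next drop the tildes. The error has negligible mean, because any two regular posteriors are within a factor $\zeta^{-4}$ of each other and $\mathbb P(\tilde\theta\ne\theta)$ is negligible.

The terms with a plus sign come from Run I, and the others from Run II. In either run, Wald's identity lets us replace $(\tau_i-s_i)\theta_i$ by the sum of the corresponding entries $X_{i,k}$. The $i$-th term then telescopes into the sum over $s_i<k\le\tau_i$ of
$$f=X_{i,k}-\mu_i(k-1)-(k-s_i)\big(\mu_i(k)-\mu_i(k-1)\big).$$
As a function of $X_{i,k}$, this has $Q_tf=0$. The derivative of $\mu_i(k)$ is the posterior variance divided by $\sigma^2$, so $f$ is $3L^2$-Lipschitz by (3). Predictive laws have bounded second moments, and therefore
$$|P_tf|\le h_t\sqrt{2P_tf^2+2Q_tf^2}\le CL^2h_t\le\tfrac18L^7\gamma_th_t^2+\frac C{L^3\gamma_t}.$$
Over the unreplaced extra steps of both runs, $L^7\sum\gamma_th_t^2\le B+B^*$. So (8) is at most
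$$\tfrac18\mathbb EB+\tfrac14\mathbb EB^*+\frac C{L^3}\,\mathbb E\sum_{\text{unreplaced extra}}\frac1{\gamma_t}, \tag{9}$$
up to the negligible error.

**Step 4: counting extra steps.** Fix a layer $(\ell,\beta)$, and take $\iota=\iota_{k_0}\le\ell$ from Appendix B.2. Let $Y$ be the total number of pulls that the two policies spend outside $S_\iota$. Each such pull has $\delta-\hat\delta\ge\Delta_\ell/2$. Lemma 4 under $P$, applied to both policies, and (5) give
$$\mathbb EY\le C(\mathrm{gap}+\rho\beta\kappa_P)/\Delta_\ell .$$

We count the unreplaced extra steps in the layer in three cases.

- After an early stop, no survivor has a step in the layer, so there are at most $Y$.
- If $|S_\iota|=1$, there are at most $\sum_i|T_i-T_i^*|\le2Y$.
- Otherwise, there are at most $2n$. Here $|S_{k_0}|\ge2$ and $d_{k_0}\le\beta$, so $\kappa_{k_0}\ge\Delta_*/(2\beta\Delta_{k_0})$. By Markov's inequality, this case has probability at most $2\beta\kappa_P\Delta_{k_0}/\Delta_*$.

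Every level satisfies $n\Delta_\ell^2\ge1$, and in particular $\rho\ge\sqrt n$. Using $1/\gamma_t\le2\varepsilon/(n\Delta_\ell\beta)$, the layer contributes at most
$$\frac{C(\mathrm{gap}+\rho\varepsilon\kappa_P)}{n\Delta_\ell^2}+\frac{8\varepsilon\kappa_P}{\min\{\Delta_\ell,\Delta_*\}}\le C(\mathrm{gap}+\rho\varepsilon\kappa_P)$$
to the expected sum in (9). Sum over the at most $L^2$ layers and add (7):
$$\mathrm{gap}\le3\,\mathbb EB+\rho\varepsilon\kappa_P+\frac CL(\mathrm{gap}+\rho\varepsilon\kappa_P).$$
Since $L$ is large, the claim follows. ∎

## C Proofs for Section 4.3: Lower Bounds

### C.1 Proof of Theorem 8

Under a point-mass prior, $R_*=0$ and the tasks form one bandit with $T=mn$ rounds. For $T\ge K-1$, unit Gaussian noise, and means in $[0,1]$, the minimax regret is at least $\sqrt{(K-1)T}/27$ [18, Theorem 15.2]. Using only $T+1$ arms when $T$ is smaller, we get a lower bound of $c\min\{mn,\sqrt{Kmn}\}$. This proves the theorem when $\min\{K,m,n\}$ is bounded. So assume that all three exceed a large constant.

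Let arm $K$ have mean $1/2$. Each other arm is *risky*. It is *good*, with mean $1/2+\Delta$, with probability $p_i$. Otherwise, it is *bad*, with mean $1/2-\Delta$. The *gain* in a task is $\Delta(N_+-N_-)$, where $N_\pm$ count the pulls of good and bad arms. Let $V(\mathbf p)$ be the optimal expected gain, and write $V(p)$ when all $p_i=p$. The excess regret in a task is $V(\mathbf p)$ minus the algorithm's expected gain.

Take $p_-<p<p_+\le1/2$, $\tau=(p-p_-)/(p_+-p_-)$, and $\eta\le\tau/8$. Before the first task, make each risky arm independently *high* ($p_i=p_+$) with probability $\eta$, and *low* ($p_i=p_-$) otherwise.

**Claim.** In every task, the expected gain of any algorithm is at most
$$V(p)+16\,n\Delta\,(p_+-p_-)\,\frac\eta\tau\,\mathrm{kl}(p_-,p_+)\,m\min\{K,n\}, \tag{10}$$
where $\mathrm{kl}$ is the Bernoulli relative entropy.

*Proof.* Given the earlier tasks, the arms are independent. Let $E_i$ be the event that the posterior probability of arm $i$ being high exceeds $\tau$. Outside $E_i$, the arm's law in the new task is a mixture of the law with parameter $p$ and a surely bad arm. On $E_i$, it is a mixture of that law and a surely good arm, whose weight is at most $2(p_+-p_-)$. Revealing the mixture components can only help. So the expected gain is at most $V(p)+2n\Delta(p_+-p_-)\sum_i\mathbb P(E_i)$.

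Let $a$ and $b$ be the probabilities of $E_i$ given high and low. Then $\mathbb P(E_i)\le\eta a/\tau$, which implies $b\le a/4$. Let $O_i$ be the number of tasks in which arm $i$ is pulled. Compare the laws of the data under low and high, after also revealing the arm's mean in those tasks. Since $h^2\le\mathrm{KL}$,
$$a/4\le(\sqrt a-\sqrt b)^2\le\mathrm{kl}(p_-,p_+)\,\mathbb E[O_i\mid\text{low}]\le2\,\mathrm{kl}(p_-,p_+)\,\mathbb EO_i .$$
Finally, $\sum_iO_i\le m\min\{K,n\}$. ∎

Both cases below use the following *test*: pull an arm until the sum of its rewards, each centered by $1/2$, drops below $-1/\Delta$. A bad arm is pulled at most $C/\Delta^2$ times in expectation. A good arm is ever abandoned with probability at most $e^{-2}$.

**Case 1: $n\ge C_2\max\{K,m\}$.** Set
$$p_-=0,\quad p_+=\frac{c_1}{\max\{K,m\}},\quad \Delta^2=\frac{C_1}{np_+},\quad p=\frac1{7n\Delta^2},\quad \eta=\frac\tau8=\frac1{56C_1}.$$
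We choose $C_1$ large, then $c_1$ small, and then $C_2=4C_1/c_1$, which ensures $\Delta\le1/2$.

First, $V(p)=0$. To see this, let $T$ count the pulls of one risky arm under any policy. Let $\mathbb P_\pm$ be the laws of the history given that the arm is good or bad. Then $\mathrm{KL}(\mathbb P_-\|\mathbb P_+)=2\Delta^2\mathbb E_-T$, and $h^2\le\mathrm{KL}$ gives
$$\mathbb P_+(T>t)\le2\mathbb P_-(T>t)+4\Delta^2\mathbb E_-T .$$
Summing over $t<n$ yields $\mathbb E_+T\le6n\Delta^2\mathbb E_-T$. Hence $p\,\mathbb E_+T\le(1-p)\mathbb E_-T$, as needed. By (10), the algorithm gains at most $4c_1Kn\Delta p_+$ per task.

A policy that knows $\mathbf p$ can test the high arms in turn. It has $\mathbb EN_-\le C\eta K/\Delta^2$. With probability at least $c\eta Kp_+$, some high arm is good and would never be abandoned, and then $N_++N_-=n$. For large $C_1$, its expected gain is thus at least $c\eta Kn\Delta p_+$. For small $c_1$, the average excess regret is at least
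$$cmKn\Delta p_+\ge c'mK\sqrt{n/\max\{K,m\}}=c'\Phi .$$

**Case 2: $n<C_2\max\{K,m\}$.** Set $\Delta=1/2$ and $k=\lfloor c_2\min\{K,n\}\rfloor$. Define the break-even probability for $r$ rounds by
$$q_r=\inf_T\frac{\mathbb E_-T}{\mathbb E_+T+\mathbb E_-T},$$
where $T$ ranges over randomized stopping times of one tape with $1\le T\le r$. It is nonincreasing in $r$. We have $q_r\ge1/(r+1)$, and the test shows that $q_r\le C/r$. Set
$$p=q_{n-k},\quad p_\pm=(1\pm\alpha)p,\quad \alpha=c_3\min\Big\{1,\sqrt{\tfrac{\max\{K,n\}}m}\Big\},\quad \eta=\frac{C_3k}{K-1}.$$
We choose $C_3$ large, and then $c_2$ and $c_3$ small. Here $\tau=1/2$.

We first describe an optimal policy when all $p_i=p$. Pulls of arm $K$ can be postponed, so a policy pulls risky arms and then stops. With $r$ rounds left, an arm whose posterior probability of being good is at most $q_r$ contributes nonpositive expected gain under any policy. It can be simulated instead of pulled. So whenever the optimal remaining gain is positive, some arm with posterior above $q_r$ is an optimal choice. Whenever it is zero during the first $k$ rounds, an untried arm is an optimal choice, because $p\ge q_r$.

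Hence there is an optimal policy that pulls risky arms in all of the first $k$ rounds, tries no new arm afterwards, and never pulls an arm with posterior below $1/(n+1)$. By symmetry, it can be run on any $k$ fixed risky arms.

Since $p\le C/n$, this policy pulls a bad arm only while its log likelihood ratio is above $-C$. Thus $\mathbb E[N_-\mid\theta]\le Ck$. Since its expected gain is nonnegative,
$$\mathbb EN_+\ge\mathbb EN_-\ge k(1-p)^k\ge k/2 .$$

Run the same policy on $k$ high arms. Every mean vector with a good arm becomes more likely by a factor of at least $(1+\alpha)(1-2\alpha p)^k\ge1+\alpha/2$. The prior changes by at most $k\alpha p$ in total variation. So the gain increases by at least
$$\tfrac12\big(\alpha k/4-Ck^2\alpha p\big)\ge\alpha k/16 .$$
By Chebyshev's inequality, fewer than $k$ arms are high with probability at most $4/C_3$. In that event, running the policy on any $k$ risky arms gives $V(\mathbf p)\ge V(p)-nk\alpha p\ge V(p)-C\alpha k$. Therefore $\mathbb EV(\mathbf p)\ge V(p)+\alpha k/32$.

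Since $\mathrm{kl}(p_-,p_+)\le8\alpha^2p$, the bound (10) is at most
$$V(p)+CC_3\,\alpha k\,\frac{\alpha^2m}{\max\{K,n\}}\le V(p)+\frac{\alpha k}{64}.$$
The average excess regret is thus at least
$$\frac{m\alpha k}{64}\ge c\min\{K,n\}\min\big\{m,\sqrt{m\max\{K,n\}}\big\}.$$
The right side equals $c\Phi$ if $n\le\max\{K,m\}$. Otherwise, it equals $cKm$, which is at least $c\Phi/\sqrt{C_2}$.

In both cases, some fixed $\mathbf p$ is at least as bad as the average. ∎

### C.2 Proof of Proposition 9

In each task, draw a context $z$ uniformly from a set of size $W$, and let
$$\theta_2=\theta_1+s_z\alpha,\qquad \alpha=\frac1{8\sqrt{n(1+m/W)}} .$$
The signs $s_z$ specify the prior and are drawn uniformly before the first task. The mean $\theta_1$ is a known function of $z$. So are $\theta_3,\dots,\theta_K$, which are at most $\theta_1-\alpha$.

Reveal all contexts to the algorithm. Given that the current context is $z$, flipping $s_z$ changes the law of its data by at most $2\alpha^2n(1+m/W)=1/32$ in relative entropy. By Pinsker's inequality, its average regret per task is at least $n\alpha/4$. It remains to give policies that know the signs and have regret at most $n\alpha/8$.

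(a) Let $\theta_1$ range over $W=\max\{1,\lfloor c\sqrt n\rfloor\}$ equally spaced points of $[1/4,3/4]$. For small $c$, at most $n/16$ pulls of arm 1 identify $z$ with probability $15/16$. Then play the arm indicated by $s_z$. The excess regret is at least $mn\alpha/8\ge c\min\{m\sqrt n,\sqrt{mnW}\}$.

(b) Let $\theta_1=3/4$ and $(\theta_3,\dots,\theta_K)=z\in\{0,1/2\}^{K-2}$. Then $m\le4W$, so $n\alpha\ge c\sqrt n$. With $CK\log K$ pulls, one identifies $z$ with probability $15/16$. The resulting regret is at most $CK\log K+n\alpha/16\le n\alpha/8$. The excess regret is at least $mn\alpha/8\ge cm\sqrt n$. ∎
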